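# The Worst-Case Trade-off Between Price Volatility and Efficiency in Congested Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well real-time pricing can perform when the operator knows the network and the producers but not the consumers. The grid is a lossless DC network with $n$ buses and elastic supply at every bus. Demand at a bus depends only on the current price there, with slope at most $\theta$ times a known lower bound on the supply slope. The operator meters consumption and can survey $k$ buses per interval. Suppose that the total Euclidean variation of prices may be at most $V$ times the total disturbance, where $1\le V\le\sqrt n$. We show that the worst-case time needed to restore efficiency after a load change is

$$\min\{\sqrt\theta,\ (n/V^2)^{1/3},\ n/k\},$$

up to factors polylogarithmic in $n\theta$ in both the time and $V$. To the same precision, this expression is the least cumulative distance from the efficient prices per unit of disturbance when $V\le n^{1/5}$, and more volatility does not reduce that distance. Deterministic mechanisms attain these bounds on every network. The lower bounds hold for all randomized mechanisms on specially constructed meshed networks, even if consumers report their inelastic load, elastic load and local elasticity. In a single-price market with linear supply and no surveys, the least cumulative distance is only of order $\log\theta/\log\log\theta$.

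**Index Terms:** Real-time pricing, volatility, congestion, value of information, fundamental limits.

## I. Introduction

Real-time pricing is meant to let flexible consumers help balance the grid. The operator who sets the prices does not know how these consumers value electricity, and learns it mainly by changing prices and reading meters. Price movement is therefore both a burden on consumers and the operator's source of information.

Roozbehani, Dahleh and Mitter [1] studied the simplest design, in which the wholesale price is passed directly to consumers in an uncongested market. They bounded its volatility in terms of the ratio of demand elasticity to supply elasticity, and showed that it can be unstable once this ratio exceeds one. They noted that controllers can stabilize the loop, and left two questions open. What trade-off between volatility and efficiency does every pricing mechanism face? And what is real-time information from consumers worth, for example a report of their inelastic and elastic consumption?

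We answer both questions in the worst case, up to logarithmic factors, for congested networks with elastic supply at every bus and demand that responds to the current local price. Let $V$ be the permitted price variation per unit of disturbance. Let $K$ be the number of intervals needed to recover the welfare lost after a load change. When demand is elastic enough and only meters are available, the trade-off on $n$ buses is

$$V^2K^3\approx n .$$

The time $K$ is also capped by $\sqrt\theta$, where $\theta$ bounds the relative elasticity, and by $n/k$ if $k$ buses per interval say what they would consume at some other price. The reports suggested in [1] do not improve this trade-off beyond logarithmic factors.

Most earlier work analyzes particular mechanisms. Static price adjustments and their efficiency loss appear in [2], and stabilizing price updates for networks in [3], [4]. Learning and feedback schemes for uncertain price response are given in [5], [6]. Cho and Meyn [7] obtain volatility from ramping friction under full information, which is a different cause from the one studied here.

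The closest quantitative results come from optimization. Madden, Becker and Dall'Anese [8] show that the optimal error in tracking a moving minimizer grows as the square root of the condition number. Their lower bound is infinite-dimensional and concerns methods confined to the span of past gradients. Their matching method evaluates old objectives at points for which it is not charged. Carmon et al. [9] show that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient to minimize a convex function over a ball of radius $R$. The exponent in our upper bound comes from their result.

Neither of those lower bounds applies to nodal pricing, because both hide the coupling between coordinates. In a grid that coupling is the network, which is known, and only $n$ scalar demand curves are hidden. We show that the operator can exploit this structure to beat the square-root rate, and we determine how much volatility this costs.

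Section II describes the market, and Section III defines mechanisms and their performance. Section IV contains the results and proofs. Section V discusses them, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $B(x,R)$ is the closed ball of radius $R$ about $x$. We write $a_+=\max\{a,0\}$, and $\mathbf 1$ for the all-ones vector. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants.

### B. Market Structure

*1) The producers and the network.* In a lossless DC network, the flow on a line is its susceptance times the difference of the voltage angles at its ends. Each line has a finite limit. Let $C(d)$ be the least cost of serving the loads $d\in\mathbb R^n$ with convex generation costs, and let

$$\pi(\lambda)=\sup_d\ \{\langle\lambda,d\rangle-C(d)\}.$$

*Assumption I:* The function $\pi$ is finite and 1-strongly convex.

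Then $\nabla C$ is 1-Lipschitz, and $\nabla C(d)$ is the vector of locational marginal prices. The function $\pi$ is the sum of the generators' profits and a finite convex network term. So the assumption holds if the supply curve at each bus, including reserves, is defined at all prices and has slope at least one. If the slope at bus $i$ is at least $\sigma_i>0$, multiply its price and divide its quantity by $\sqrt{\sigma_i}$.

*2) The consumers.* In interval $t$, the consumers at bus $i$ have a concave value function $v_{t,i}$. At price $p$ they consume the quantity $D_{t,i}(p)$ that maximizes $v_{t,i}(d)-pd$. We write $D_t(\lambda)=(D_{t,i}(\lambda_i))_i$.

*Assumption II:* Each $D_{t,i}:\mathbb R\to\mathbb R$ is nonincreasing and $\theta$-Lipschitz, where $\theta\ge1$.

Thus $\theta$ is a uniform version of the maximal relative price-elasticity of [1].

*3) Efficient prices.* Let $\phi_t(\lambda)=\sum_i\phi_{t,i}(\lambda_i)$, where $\phi_{t,i}'=-D_{t,i}$. The *efficient price* $\lambda_t^*$ is the unique minimizer of

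$$F_t=\pi+\phi_t .$$

Equivalently, $\lambda^*_t=\nabla C(D_t(\lambda^*_t))$. The demand $D_t(\lambda_t^*)$ maximizes the social welfare $\sum_iv_{t,i}(d_i)-C(d)$. We write $\mathrm{Loss}_t(\lambda)$ for the welfare lost when the demand is $D_t(\lambda)$ instead. The index $t$ is dropped in a *stationary* market, one whose curves do not change.

**Lemma 1.** *(a) Let $D$ and $\hat D$ satisfy Assumption II, with $|\hat D_i-D_i|\le e_i$ everywhere. Then their efficient prices satisfy $\|\hat\lambda^*-\lambda^*\|\le\|e\|$.*

*(b) For every $\lambda$,*

$$\tfrac12\|\nabla C(D(\lambda))-\lambda^*\|^2\le \mathrm{Loss}(\lambda)\le2\theta^2\|\lambda-\lambda^*\|^2 .$$

*Proof.* (a) Put $h=\hat\lambda^*-\lambda^*$. Strong convexity of $\pi$ and monotonicity of $D$ give

$$\|h\|^2\le\langle\hat D(\hat\lambda^*)-D(\lambda^*),h\rangle\le\langle\hat D(\hat\lambda^*)-D(\hat\lambda^*),h\rangle\le\|e\|\|h\|.$$

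(b) Put $d=D(\lambda)$, $d^*=D(\lambda^*)$ and $v=\sum_iv_i$. The loss equals

$$[C(d)-C(d^*)-\langle\lambda^*,d-d^*\rangle]+[v(d^*)-v(d)-\langle\lambda^*,d^*-d\rangle].$$

Since $C$ is convex with 1-Lipschitz gradient, the first term lies between $\frac12\|\nabla C(d)-\lambda^*\|^2$ and $\frac12\|d-d^*\|^2$. Consumer optimality places the second between $0$ and $\langle\lambda-\lambda^*,d^*-d\rangle$. Finally, $\|d-d^*\|\le\theta\|\lambda-\lambda^*\|$. ∎

## III. Pricing Mechanisms under Information Asymmetry

The operator knows $C$ and $\theta$ and inherits an initial price $\lambda_0$. The sequence of demand curves is fixed in advance and is unknown to it.

In interval $t$ the operator posts $\lambda_t\in\mathbb R^n$ and then meters $D_t(\lambda_t)$. It may also *survey* up to $k$ buses, where $0\le k\le n$. It names a hypothetical price for each of them and is told the quantity demanded at that price. A *mechanism* is any rule, possibly randomized, that chooses the prices and surveys of each interval from the observations of earlier intervals. Direct pass-through is the mechanism $\lambda_{t+1}=\nabla C(D_t(\lambda_t))$.

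We measure the disturbance by

$$\delta_t=\Big\|\Big(\sup_p|D_{t+1,i}(p)-D_{t,i}(p)|\Big)_i\Big\|,\qquad P_t=\|\lambda_0-\lambda_0^*\|+\sum_{s<t}\delta_s .$$

For example, if only the inelastic load $u_t$ changes, then $\delta_t=\|u_{t+1}-u_t\|$. By Lemma 1, $\|\lambda^*_{t+1}-\lambda^*_t\|\le\delta_t$.

**Definition 1.** A mechanism has *volatility gain* $V$ and *mispricing gain* $E$ on a given network if

$$\mathbb E\sum_{s<t}\|\lambda_{s+1}-\lambda_s\|\le VP_t,\qquad \mathbb E\sum_{s\le t}\|\lambda_s-\lambda_s^*\|\le EP_t$$

for all $t$, all $\lambda_0$, and all demand sequences satisfying Assumption II.

The first sum is the incremental aggregate volatility of [1]. An operator who learns the curves after each interval can post $\lambda_{t+1}=\lambda_t^*$ and obtain $V=E=1$. Any unavoidable excess over one is therefore a cost of information asymmetry. Taking $t=0$ shows that $E\ge1$. By the triangle inequality, a mechanism with mispricing gain $E$ has volatility gain $2E+1$.

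## IV. Theoretical Framework

Assumptions I and II hold throughout. For $1\le V\le\sqrt n$, define

$$K=K(V)=\min\Big\{\sqrt\theta,\ \Big(\frac n{V^2}\Big)^{1/3},\ \frac nk\Big\},\qquad \ell=\log_2(2n\theta),$$

where $n/0=\infty$.

### A. Achievable Performance

**Theorem 1.** *On every $n$-bus network there is a deterministic mechanism, using at most $k$ surveys per interval, with volatility gain $O(\ell^{3/2}V)$ and mispricing gain $O(\ell^3K+\ell V)$. If the demand curves do not change after time $t_0$, then for $0<\varepsilon<1$ it satisfies*

$$\|\lambda_t-\lambda^*_t\|\le\varepsilon P_{t_0},\qquad \mathrm{Loss}_t(\lambda_t)\le\varepsilon^2P_{t_0}^2$$

*for all $t\ge t_0+O\big(K\ell^3(\ell+\log(1/\varepsilon))\big)$.*

The proof uses two lemmas. The first treats a stationary market with a given search radius. The second allows the curves to change.

**Lemma 2.** *Consider a stationary market, and let $x^*$ minimize $F$ over $B=B(x,R)$. There is a deterministic procedure $\mathrm{SOLVE}(x,R)$ that returns $x^+\in B$ with $\|x^+-x^*\|\le R/100$. It starts and ends at the price $x$, lasts $O(K\ell^2)$ intervals, and satisfies*

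$$\sum_t\|\lambda_{t+1}-\lambda_t\|=O(\ell^{3/2}VR),\qquad\sum_t\|\lambda_t-x\|=O\big((K\ell^2+V\ell)R\big).$$

*Proof.* **Step 1: An accelerated recursion.** We use a constant-parameter form of accelerated proximal descent [10], [11]. Let $f$ be convex on $B$ with minimizer $q^*$, and let $w_0=z_0\in B$ satisfy $f(w_0)-f(q^*)\le\Delta$. For an integer $J\ge1$ put $\sigma=\Delta J^2/R^2$, and iterate

$$y_j=(1-\tfrac1J)w_j+\tfrac1Jz_j,\qquad z_{j+1}=\mathrm{Proj}_B\big(z_j+J(w_{j+1}-y_j)\big).$$

Here $w_{j+1}\in B$ is any point such that, with $s_j=\|w_{j+1}-y_j\|$,

$$f(w_{j+1})+\tfrac\sigma4s_j^2\le f(q)+\tfrac\sigma2\big(\|y_j-q\|^2-\|w_{j+1}-q\|^2\big)\quad\text{for all }q\in B.\tag{1}$$

Take $q=(1-1/J)w_j+q^*/J$ and write $\epsilon_j=f(w_j)-f(q^*)$. Convexity of $f$ and nonexpansiveness of the projection give

$$\epsilon_{j+1}+\tfrac\sigma4s_j^2+\tfrac{\Delta}{2R^2}\|z_{j+1}-q^*\|^2\le(1-\tfrac1J)\epsilon_j+\tfrac\Delta{2R^2}\|z_j-q^*\|^2 .$$

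Summing over $0\le j<24J$ yields $\frac1J\sum\epsilon_{j+1}+\frac\sigma4\sum s_j^2\le3\Delta$. If $\bar w$ is the average of $w_1,\dots,w_{24J}$, we therefore have

$$f(\bar w)-f(q^*)\le\frac\Delta8,\qquad\sum_js_j^2\le\frac{12R^2}{J^2},\qquad\|y_j-w_j\|\le\frac{2R}J.\tag{2}$$

**Step 2: Division into stages.** Call $F(w)-F(x^*)$ the *gap* of $w\in B$. Post $x$, which reveals $\nabla\phi(x)$, and minimize

$$\pi(q)+\langle\nabla\phi(x),q\rangle+\tfrac\theta2\|q-x\|^2\tag{3}$$

over $B$. Since $\phi$ is convex with $\theta$-Lipschitz gradient, the minimizer has gap at most $\theta R^2$.

A *stage* turns a point $w_0$ of gap at most $\Delta$ into a point of gap at most $3\Delta/4$. We start with $\Delta=\theta R^2$ and run stages while $\Delta>\Delta_{\min}=R^2/20000$. There are $O(\ell)$ stages, and strong convexity then gives the accuracy $R/100$.

It remains to implement a stage in $O(K\ell)$ intervals, with price movement $O(\sqrt\ell\,VR)$ and with $\sum\|\lambda_t-x\|=O((K\ell+V)R)$. There is one implementation for each term in $K$.

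**Step 3: The case $K=\sqrt\theta$.** Take $f=F$ and $J=\lceil200\sqrt\theta\rceil$, so that $\sigma\ge2\theta$. Post $y_j$, and let $w_{j+1}$ minimize $\pi(q)+\langle\nabla\phi(y_j),q\rangle+\frac\sigma2\|q-y_j\|^2$ over $B$. Strong convexity of this objective, with convexity and smoothness of $\phi$, gives (1) with the larger coefficient $(\sigma-\theta)/2$ in place of $\sigma/4$. All posted prices lie in $B$. By (2), their total movement is at most $\sum s_j+48R=O(R)$.

**Step 4: The case $K=(n/V^2)^{1/3}$.** The idea is to spend the volatility budget on one sweep that samples every demand curve within a distance $r$. The samples are then extended only as far as the recursion needs. Set

$$J=\lceil K\rceil,\qquad r=R/J^{3/2}.$$

Then $\sqrt n\,r\le VR$ and $R/r\le3\sqrt n$. Let $\gamma$ be the largest of $r,r/2,r/4,\dots$ with $n\theta\gamma^2\le\Delta_{\min}/2$, and let

$$\Gamma=\{0,\pm\gamma,\pm2\gamma,\pm4\gamma,\dots\}.$$

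This grid has $O(\ell)$ points in $[-8R,8R]$.

*A sampled objective.* We use a piecewise-linear approximation, as in [12], that is accurate enough for iterative refinement, as in [13]. Let $[\xi]$ denote $\xi$ rounded away from zero to $\Gamma$, and define

$$\psi_i(h)=\int_0^h\phi_i'(w_{0,i}+[\xi])\,d\xi,\qquad f(q)=\pi(q)+\phi(w_0)+\sum_i\psi_i(q_i-w_{0,i}).$$

Since $\phi_i'$ is nondecreasing, $f$ is convex and $f\ge F$. Also $f(w_0)=F(w_0)$, so $f(w_0)-\min_Bf\le\Delta$.

We have $|[\xi]|\le\max\{2|\xi|,\gamma\}$. For $\xi>0$ this gives $\phi_i'(w_{0,i}+[\xi])\le\phi_i'(w_{0,i}+2\xi)+\theta(\gamma-2\xi)_+$, and the case $\xi<0$ is symmetric. Integrating,

$$\psi_i(h/2)\le\tfrac12\big(\phi_i(w_{0,i}+h)-\phi_i(w_{0,i})\big)+\tfrac14\theta\gamma^2 .$$

Hence $f((w_0+x^*)/2)\le F(x^*)+\Delta/2+\Delta/8$. By (2), the recursion applied to $f$ returns a point of gap at most $3\Delta/4$.

*Local steps.* Let $w_{j+1}$ minimize $f(q)+\frac\sigma2\|q-y_j\|^2$ over $B$, so that (1) holds. We find this point by minimizations over small balls, as in [9], [14].

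Start at $q=y_j$, and let $q'$ minimize the same objective over $B\cap B(q,r)$. If $\|q'-q\|<r$, then $q'=w_{j+1}$. Otherwise $\langle q-q',w_{j+1}-q'\rangle\le0$, for if not, a small move from $q'$ toward $w_{j+1}$ would stay in the ball and lower the objective. It follows that

$$\|q'-w_{j+1}\|^2\le\|q-w_{j+1}\|^2-r^2,$$

and we repeat from $q'$. Thus $w_{j+1}$ is found in at most $1+s_j^2/r^2$ local steps.

By (2), the whole stage has at most $36J$ local steps. Their centers $q$ form a sequence in $B$ that starts at $w_0$ and has total length at most $36Jr+48R\le84R$.

*The posted prices.* First post $w_0+\xi\mathbf 1$ for $\xi\in\Gamma\cap[-2r,2r]$ in increasing order, and return to $w_0$. This sweep takes $O(\ell)$ intervals. Its movement is at most $8VR$, and it contributes $O((\ell+V)R)$ to $\sum\|\lambda_t-x\|$.

Before the local step with center $q$, move the price to $w_0+4(q-w_0)$. In each interval of this move, every coordinate $i$ advances to the next point of $w_{0,i}+\Gamma$ or to its target, whichever comes first.

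The readings now determine $f$ on $B(q,r)$, up to an additive constant. To see this, let $h=q_i-w_{0,i}$. If $|h|\le r$, the required grid points lie in $[-2r,2r]$ and were read in the sweep. Otherwise they lie between $0$ and $4h$, and coordinate $i$ has stopped at all of them.

Each move takes $O(\ell)$ intervals and stays within $9R$ of $x$. Every coordinate is monotone during a move, so the squared step lengths sum to at most the squared displacement. By the Cauchy–Schwarz inequality, the movement is $O(\sqrt\ell)$ times the displacement. Together the moves take $O(K\ell)$ intervals and have movement $O(\sqrt\ell R)$.

**Step 5: The case $K=n/k$.** Run Step 4 with $J=1$, but keep the posted price at $x$. Obtain each vector of readings by $\lceil n/k\rceil$ intervals of surveys. ∎

The next lemma uses Lipschitz envelopes in the manner of McShane [15].

**Lemma 3.** *Suppose a deterministic procedure for stationary markets is run during intervals $t_1,\dots,t_2$ of a changing market. Its readings can be corrected online so that the run coincides with its run on some stationary market satisfying Assumption II. The efficient price of that market is within $\sum_{t_1\le t<t_2}\delta_t$ of $\lambda^*_{t_1}$.*

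*Proof.* Fix a bus $i$. From its earlier corrected readings $(p_j,\hat d_j)$, form

$$\underline D(p)=\max_j\{\hat d_j-\theta(p-p_j)_+\},\qquad\overline D(p)=\min_j\{\hat d_j+\theta(p_j-p)_+\}.$$

Leave the first reading unchanged. Correct each later reading, taken at a price $p$, by projecting it onto $[\underline D(p),\overline D(p)]$.

Suppose some curve satisfying Assumption II interpolates the earlier data. It lies between the two envelopes, and both envelopes are such interpolants themselves. A convex combination of them then also passes through the new corrected reading. So the corrected data are always consistent with a stationary market.

Let $D=D_{t_1,i}$ and $e_i=\sum_{t_1\le t<t_2}\sup|D_{t+1,i}-D_{t,i}|$. Every raw reading is within $e_i$ of $D$. If the earlier corrected readings are too, then $\underline D\le D+e_i$ and $\overline D\ge D-e_i$. Hence the new corrected reading is also within $e_i$ of $D$.

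At the end, let $\hat D_i$ be the pointwise median of $\underline D$, $D$ and $\overline D$. It satisfies Assumption II, interpolates the corrected data, and is within $e_i$ of $D$. Since $\|e\|\le\sum\delta_t$, Lemma 1(a) completes the proof. ∎

*Proof of Theorem 1.* The mechanism works in epochs. An epoch begins at a time $t_1$ with a center $x$, and the first center is $\lambda_0$. Write $A=\|x-\lambda^*_{t_1}\|$.

Post $x$, let $x'$ minimize (3) over $\mathbb R^n$, and put $\rho=\|x'-x\|$. The map $x\mapsto x'$ fixes $\lambda^*_{t_1}$. It is a nonexpansive gradient step followed by the proximal map of $\pi/\theta$, so it contracts by the factor $\theta/(\theta+1)$. Hence

$$\rho\le2A,\qquad A\le(\theta+1)\rho .$$

If $\rho=0$, end the epoch and keep the center. Otherwise call $\mathrm{SOLVE}(x,R)$ for $R=\rho,2\rho,4\rho,\dots$, applying Lemma 3 afresh in each call. Stop after the first call that passes the test $\|x^+-x\|\le R/2$ or has $R\ge6(\theta+1)\rho$. Its output is the next center. An epoch lasts $O(K\ell^3)$ intervals.

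Let $S$ be the sum of $\delta_t$ over the intervals of the epoch. Each stationary market supplied by Lemma 3 has its efficient price within $S$ of $\lambda^*_{t_1}$. The test is therefore passed whenever $R\ge3(A+S)$, and the last radius satisfies $R\le6(A+S)$. There are two cases.

- If the last call passes the test, its constrained minimizer is interior to the ball, so it is the efficient price of the stationary market. Then $\|x^+-\lambda^*_{t_1}\|\le R/100+S$.
- If it fails, then $6A\le R<3(A+S)$. Hence $A<S$ and $\|x^+-\lambda^*_{t_1}\|\le R+A\le7S$.

In both cases, and also when $\rho=0$, the error $A^+$ at the start of the next epoch satisfies

$$A^+\le A/16+8S.\tag{4}$$

The radii grow geometrically. By Lemma 2, the epoch has total movement $O(\ell^{3/2}V(A+S))$, including the move to the new center. Since $\|x-\lambda_t^*\|\le A+S$ throughout, its total mispricing is $O((K\ell^3+V\ell)(A+S))$.

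To bound the sums up to time $t$, freeze the curves after $t$, which does not affect $\lambda_0,\dots,\lambda_t$. By (4), the sum of $A+S$ over all epochs is then $O(P_t)$. This proves both gains.

Finally, suppose the curves do not change after $t_0$. The first later epoch has $A=O(P_{t_0})$, and each epoch from then on divides $A$ by at least 16. Every price in such an epoch is within $O(\ell^{3/2}\sqrt n\,A)$ of the efficient price. After $O(\ell+\log(1/\varepsilon))$ epochs this distance is at most $\varepsilon P_{t_0}/(2\theta)$, and Lemma 1(b) bounds the loss. ∎

### B. A Limit on All Mechanisms

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $K\ge\ell^{4/3}/c$, there are an integer $T\ge cK/\ell^{4/3}$ and a connected DC network with at most $n$ buses, identical lines and quadratic costs, for which the following holds.*

*Take any mechanism, possibly randomized, with volatility gain $V$ and $k$ surveys per interval. There is a market on this network that starts at its efficient price and undergoes a single step of size $R=\delta_0>0$ in its inelastic load, such that with probability at least $2/5$,*

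$$\|\lambda_t-\lambda^*_t\|\ge\frac R6\quad\text{and}\quad\mathrm{Loss}_t(\lambda_t)\ge\frac{R^2}{400}\qquad\text{for all }1\le t\le T.\tag{5}$$

*In particular, the mispricing gain is at least $T/15$. This remains true if the step is announced in advance, every bus reports its inelastic load, elastic load and demand slope at the posted price, and each survey returns the entire demand curve of its bus.*

In the construction, congestion forces price differences to obey a conservation law, like a flow. Elastic consumers confine this flow to a single path. The operator has to find that path, and it can detect a consumer's elasticity only by a survey or by moving the local price far enough.

*1) The graph.* Let $g$ and $T$ be positive integers, to be chosen later. Put $G=2^g$ and $L=32Tg$. Take vertices $(j,x)$ with $0\le j\le L$ and labels $x\in\{0,1\}^g$.

Level $j\ge1$ has arcs from $(j-1,x)$ to $(j,x)$ and to $(j,x')$, where $x'$ is $x$ with bit $j\bmod g$ flipped. The four arcs of a level that belong to a pair $\{x,x'\}$ form a *switch*. Merge the vertices $(L,x)$ into one sink, and add a *return path* of $L$ arcs from the sink to $(0,0)$.

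Each switch has one of two *settings*. Either its two straight arcs or its two crossing arcs are *open*, and the other two are *closed*. The open arcs of each level permute the labels, so they form $G$ paths to the sink. The one that starts at $(0,0)$ is the *hidden path*.

Group the levels into $32T$ *blocks* of $g$ consecutive levels. Through a block there is exactly one route from any entry label to any exit label.

*2) The network.* Each vertex becomes a bus, called a *hub*. Each arc $e$ is divided into three lines by two further buses, its *ports*. The port $e^-$ is next to the tail and $e^+$ is next to the head. There are $5LG+3L\le8LG$ buses. Every line has unit susceptance and unit limit.

At the base operating point, hubs have angle 1 and ports have angle 0. Thus all hub–port lines are at their limits, and the port–port lines carry no flow. Every bus has load 2. Let $\bar s$ be the resulting generation, and let $\bar\lambda$ equal 1 at hubs and 2 at ports. The cost of generating $s$ at bus $i$ is

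$$\bar\lambda_i(s-\bar s_i)+\tfrac12(s-\bar s_i)^2 .$$

Assumption I holds, and none of these data depend on the settings.

*3) The consumers.* Put

$$\kappa=10^4L^2,\qquad b=\frac{\alpha}{200L},\qquad R=\alpha\sqrt{2L},$$

with $\alpha>0$ so small that $R(1+\kappa\sqrt{8LG})\le1/4$. The load step $u$ equals $\alpha$ at $e^-$ and $-\alpha$ at $e^+$ for each return arc $e$, and is zero elsewhere. Thus $\|u\|=R$. After the step, the demand at a port of a closed arc is

$$D_i(\bar\lambda_i+p)=2-\kappa\,\mathrm{sign}(p)\min\{(|p|-b)_+,R\}.$$

At every other bus it is the constant $2+u_i$. Before the step, $u$ is replaced by zero. At every price vector, the load is within $1/4$ of $2\cdot\mathbf 1$ in norm.

A price vector $\lambda$ *probes* a switch if $|\lambda_i-\bar\lambda_i|\ge b$ at one of its eight ports.

**Lemma 4.** *Before the step, the efficient price is $\bar\lambda$. After it, $\|\lambda^*-\bar\lambda\|\le R$. If $\lambda$ leaves at least $L/2$ switches of the hidden path unprobed, then after the step $\|\lambda-\lambda^*\|\ge R/6$ and $\mathrm{Loss}(\lambda)\ge R^2/400$.*

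*Proof.* **Step 1: Marginal prices.** Let $\mathcal S$ be the space of bus vectors $p$ for which $(p_{e^-}-p_{e^+})_e$ is a circulation, meaning that inflow equals outflow at every vertex. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. We claim that

$$\nabla C(2\cdot\mathbf 1+\xi)=\bar\lambda+\Pi\xi\qquad\text{whenever }\|\xi\|\le1/4.\tag{6}$$

Shift the angles of each hub $z$ and its adjacent ports by a common amount $\omega_z$. The hub–port flows do not change. The injection changes by $\omega_{\mathrm{tail}(e)}-\omega_{\mathrm{head}(e)}$ at $e^-$ and by the opposite amount at $e^+$. These injection changes form exactly $\mathcal S^\perp$, so we may choose $\omega$ to produce $\Pi\xi-\xi$. The port–port flows are then at most $1/4$ in magnitude. Generation changes by $\Pi\xi$, and the marginal costs are $\mu=\bar\lambda+\Pi\xi$.

Any other feasible angle vector differs from this one by another such shift, plus increases $\eta_i\ge0$ at the ports. The shift has no first-order effect on cost, because $\mu\in\mathcal S$. For a port $i$, let $z(i)$ be its hub and $i'$ the other port of its arc. The increases have first-order effect

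$$\sum_{\text{ports }i}\eta_i\big[(\mu_i-\mu_{z(i)})+(\mu_i-\mu_{i'})\big]\ge\sum_i\eta_i\big[\tfrac12-\tfrac12\big]=0 .$$

By convexity the dispatch is optimal, which proves (6). The first two assertions follow from (6) and Lemma 1(a).

**Step 2: The efficient price.** Let $p^*=\lambda^*-\bar\lambda$. Since $\|p^*\|\le R$, the cap in the demand curves is inactive. By (6), $p^*$ is the unique minimizer over $\mathcal S$ of

$$\tfrac12\|p\|^2-\langle u,p\rangle+\tfrac\kappa2\sum_{\text{ports of closed arcs}}(|p_i|-b)_+^2 .$$

This problem is unchanged if we negate $p$ and exchange the two ports of every arc. So $p^*$ vanishes at hubs, and $p^*_{e^-}=-p^*_{e^+}=\alpha h_e$ for a circulation $h$. Let $I$ be the common value of $h$ on the return path. Among circulations, $h$ minimizes

$$\tfrac12\sum_eh_e^2-LI+\tfrac\kappa2\sum_{e\text{ closed}}\Big(|h_e|-\frac1{200L}\Big)_+^2 .$$

Sending $1/2$ along the hidden path and the return path gives the value $-L/4$. Hence

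$$\tfrac L2(I-1)^2+\tfrac\kappa2\sum_{e\text{ closed}}\Big(|h_e|-\frac1{200L}\Big)_+^2\le\frac L4 .$$

It follows that $I\ge1-1/\sqrt2>0.29$. By the Cauchy–Schwarz inequality, the sum of $|h_e|$ over any set of at most $2L$ closed arcs is at most

$$\frac{2L}{200L}+\sqrt{2L\cdot\frac L{2\kappa}}=0.02 .$$

Each open path meets at most $2L$ closed arcs before the sink. Its initial inflow is $I$ if it is the hidden path, and zero otherwise. Flow conservation now gives

$$h_e\ge0.27\ \text{ on the hidden path},\qquad|h_e|\le0.02\ \text{ on all other switch arcs}.\tag{7}$$

**Step 3: Unprobed switches.** Consider an unprobed switch on the hidden path. At both ports of its path arc, the price error is at least $0.27\alpha-b\ge\alpha/4$. Summing over $L/2$ such switches gives $\|\lambda-\lambda^*\|^2\ge L\alpha^2/16=R^2/32$.

For the same switch, define a vector $w$ supported on its eight ports. Let $(w_{e^-},w_{e^+})$ be $(1,-1)$ on its open arcs and $(-1,1)$ on its closed arcs. Then $w\in\mathcal S$ and $\|w\|^2=8$, and (7) gives $\langle w,p^*\rangle\ge0.42\alpha$.

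The load deviation $\xi=D(\lambda)-2\cdot\mathbf 1$ vanishes at these ports, so $\langle w,\Pi\xi\rangle=\langle w,\xi\rangle=0$. The vectors $w$ of different switches are orthogonal. Lemma 1(b) and (6) therefore give

$$\mathrm{Loss}(\lambda)\ge\tfrac12\|\Pi\xi-p^*\|^2\ge\frac12\cdot\frac L2\cdot\frac{(0.42\alpha)^2}8\ge\frac{R^2}{400}.\qquad∎$$

The next lemma is a pointer-chasing bound, in the spirit of [16]. It must allow for a searcher who explores many later parts of the graph in advance.

**Lemma 5.** *Let the settings be independent and uniform. In each of $\tau$ rounds, a randomized searcher adaptively chooses a set of switches and inspects their settings. Suppose it inspects at most $Q$ switches in total. Call a block touched if it contains an inspected switch of the hidden path. Then the expected number of touched blocks is at most $2\tau+8Q/G$.*

*Proof.* Let $\mathcal F_t$ be the searcher's information after round $t$, including its random seed. Given $\mathcal F_t$, the uninspected settings are independent and uniform.

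Call a block *dark* at time $t$ if at least half of the $G$ routes through it from the hidden path's entry label avoid all inspected switches. Darkness is determined by $\mathcal F_t$ and the settings of earlier blocks. Given these, a block is dark exactly when it is untouched with probability at least $1/2$. Call a block *safe* if it is both dark and untouched. Let $a_t$ be the first safe block, or $\infty$ if there is none.

We first show that, for any switch $s$ in a block $a'$,

$$\Pr(a_t<a'\text{ and the hidden path uses }s\mid\mathcal F_t)\le4/G.\tag{8}$$

Let $\mathcal E_a$ be the event that block $a$ is dark and no earlier block is safe. By the definition of darkness, $\Pr(\mathcal E_a\mid\mathcal F_t)\le2\Pr(a_t=a\mid\mathcal F_t)$.

For $a<a'$, condition also on all settings outside block $a$. The path then uses $s$ exactly when it leaves block $a$ with one of two specified labels. Each label corresponds to one route. The probability that the path follows this route and block $a$ is untouched is either $0$ or $1/G$. Therefore

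$$\Pr(a_t=a\text{ and the path uses }s\mid\mathcal F_t)\le\frac2G\Pr(\mathcal E_a\mid\mathcal F_t)\le\frac4G\Pr(a_t=a\mid\mathcal F_t).$$

Summing over $a$ proves (8).

Call a block *caught* if, for some $t<\tau$, it is safe at time $t$ and touched at time $t+1$. Such a block is either $a_t$ or a later block. The switches inspected in round $t+1$ are determined by $\mathcal F_t$. So (8) bounds the expected number of caught blocks by $\tau+4Q/G$.

Finally, fix a block, and add the settings of all earlier blocks to each $\mathcal F_t$. Let $\nu\ge1$ be the first time at which the block is not dark. This is a stopping time. If the block is touched at time $\min\{\nu,\tau\}$, it is caught. On the event $\nu\le\tau$, it is touched at time $\nu$ with conditional probability greater than $1/2$. Hence

$$\Pr(\text{touched at }\tau)\le\Pr(\nu\le\tau)+\Pr(\nu>\tau,\ \text{touched at }\tau)\le2\Pr(\text{caught}).$$

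Summing over blocks proves the lemma. ∎

*Proof of Theorem 2.* Take $c=10^{-4}/64$ and

$$y=10^{-4}\min\{\sqrt\theta,\ (n/(V^2\ell))^{1/3},\ n/k\}.$$

Then $y\ge10^{-4}K/\ell^{1/3}\ge64\ell$. Let $G=2^g$ be the largest power of two not exceeding $n/(8y)$, and let $T=\lfloor y/(32g)\rfloor$. Since $G\ge n/(16y)$, $1\le g\le\ell$ and $L\le y$, we obtain

$$T\ge cK/\ell^{4/3},\quad 8LG\le n,\quad\kappa\le\theta,\quad G\ge8k,\quad G\ge2\cdot10^9\,V^2gL^2 .$$

So the construction has at most $n$ buses and satisfies Assumption II.

Draw the settings independently and uniformly. Start at $\lambda_0=\bar\lambda$, and apply the step between intervals 0 and 1. The operator's observations, including the extra reports, depend on the settings only through the switches that it probes or surveys. Put

$$Z=\Big\|\Big(\max_{1\le t\le T}|\lambda_{t,i}-\bar\lambda_i|\Big)_i\Big\|.$$

At most $Z^2/b^2$ switches are probed. If $Z\le10VR$, this number is at most $8\cdot10^6V^2L^3\le TG/4$. At most $k(T+1)\le TG/4$ switches are surveyed.

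Consider the searcher who simulates the mechanism in intervals $0,\dots,T$, but halts before the number of distinct inspected switches would exceed $TG/2$. By Lemma 5, it touches at most $8T$ of the $32T$ blocks in expectation. With probability at least $1/2$, it therefore leaves half of the blocks untouched. If also $Z\le10VR$, the searcher never halted, and Lemma 4 gives (5). Thus

$$\Pr\big(Z>10VR\ \text{ or (5) holds}\big)\ge\tfrac12.\tag{9}$$

The derivation of (9) did not use the volatility gain.

The triangle inequality gives $Z\le\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|$, and $P_T=R$. The volatility gain and Markov's inequality then give $\Pr(Z>10VR)\le1/10$. So (5) has probability at least $2/5$, and the same is true for some fixed choice of settings. For that choice, the expected total mispricing is at least $TR/15$. ∎

### C. The Volatility–Efficiency Frontier

**Corollary 1.** *For $V\ge1$, let*

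$$K^\circ=\min\Big\{\sqrt\theta,\ \frac nk,\ \max\big\{(n/V^2)^{1/3},\ n^{1/5}\big\}\Big\}.$$

*On every $n$-bus network, some mechanism has volatility gain $O(\ell^{3/2}V)$ and mispricing gain $O(\ell^3K^\circ)$. On some network with at most $n$ buses, every mechanism with volatility gain $V$ has mispricing gain $\Omega(K^\circ/\ell^{4/3})$.*

*Proof.* Put $U=\min\{V,n^{1/5}\}$, so that $K^\circ=K(U)$. If $K^\circ=(n/U^2)^{1/3}$, then $U\le K^\circ$, and we apply Theorem 1 with $U$ in place of $V$. Otherwise $K^\circ=K(1)$, and we apply it with $1$ in place of $V$.

For the lower bound, $E\ge1$ suffices if $K^\circ<\ell^{4/3}/c$. Otherwise take the network of Theorem 2 for $U$. That theorem applies if the mechanism has volatility gain $U$. If it does not, then $U=n^{1/5}$ and $3E\ge2E+1>n^{1/5}\ge K^\circ$. ∎

**Example 1.** Let $\theta=n$ and $k=0$. Table I lists the best worst-case performance, up to logarithmic factors in all entries. The recovery time is the time after a step of size $R$ from which the welfare loss stays below $R^2/400$. In the last column, the two optima are attained by different mechanisms.

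*Table I*

| Volatility gain | $1$ | $n^{1/10}$ | $n^{1/5}$ | $n^{1/2}$ |
|---|---|---|---|---|
| Recovery time | $n^{1/3}$ | $n^{4/15}$ | $n^{1/5}$ | $1$ |
| Mispricing gain | $n^{1/3}$ | $n^{4/15}$ | $n^{1/5}$ | $n^{1/5}$ |

### D. Long-Run Volatility

Theorem 2 concerns one disturbance. The trade-off also holds for long-run averages if valuations are occasionally replaced. A *renewal* at time $t$ replaces $D_t$ by arbitrary new curves satisfying Assumption II. At a renewal we count only the change in the efficient price, that is, we redefine $\delta_t=\|\lambda^*_{t+1}-\lambda^*_t\|$. Let

$$\overline{\mathcal V}=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{s<t}\|\lambda_{s+1}-\lambda_s\|,\qquad\overline{\mathcal M}=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{s<t}\|\lambda_s-\lambda^*_s\|.$$

The first quantity is the incremental mean volatility of [1].

**Theorem 3.** *Suppose renewals are at least $N$ intervals apart.*

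*(a) There is $N_0=O(K\ell^3)$ such that both gain bounds of Theorem 1 remain valid for $N\ge N_0$.*

*(b) Under the hypothesis of Theorem 2, take its network and let $N\ge T$ and $\bar\delta=2R/N$. For every mechanism with $k$ surveys per interval, there is a demand sequence with $\limsup P_t/t\le\bar\delta$ on which $\overline{\mathcal V}>V\bar\delta$ or $\overline{\mathcal M}\ge T\bar\delta/48$.*

*Proof.* (a) Take $N_0$ to be twice the bound on the length of an epoch. Two consecutive epochs then contain at most one renewal.

In an epoch with a renewal, at most one call of SOLVE spans it. The corrected readings of that call are still consistent with a stationary market, so the bounds of Lemma 2 on its duration and prices hold. Every other call passes the test when its radius is at least $3(A+S)$. The last radius is therefore at most $12(A+S)$, and $A^+\le13(A+S)$. The neighboring epochs satisfy (4), and $13/16<1$. So the sum of $A+S$ is still $O(P_t)$.

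(b) Keep the load $u$ in place, and redraw all settings independently every $N$ intervals. By Lemma 4, each renewal has $\delta_t\le2R$. The new settings are independent of the past, so (9) holds for the first $T$ intervals of each period.

Let $X$ and $Y$ be the total movement and total mispricing in these intervals. For each of them, $Z\le\|\lambda_t-\bar\lambda\|+X$. If $Z>10VR$, then either $X>8VR$, or $\|\lambda_t-\bar\lambda\|>2R$ throughout and so $Y\ge TR$. Hence each period satisfies

$$\frac X{8VR}+\frac{6Y}{TR}\ge1$$

with probability at least $1/2$.

For a fixed sequence of settings, consider the running averages of these probabilities over the periods. They are bounded, so by the reverse Fatou lemma their upper limit is at least $1/2$ for some sequence. For that sequence,

$$\frac{\overline{\mathcal V}}{4V\bar\delta}+\frac{12\overline{\mathcal M}}{T\bar\delta}\ge\frac12,$$

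which gives the claim. ∎

### E. Markets with a Single Price

Without congestion there is one price, and the logarithmic factors above hide the answer. It can be found up to constants by a geometric search, as in [17].

**Theorem 4.** *Let $n=1$, $k=0$ and $C(d)=d^2/2$. For each $U\ge2$, a deterministic mechanism has volatility gain $O(U)$ and mispricing gain $O(U+\log\theta/\log U)$. Every mechanism, possibly randomized, with gains $V\ge1$ and $E$ satisfies*

$$E\ge\frac{\log(\theta/2)}{16\log(8V)}.$$

*The least mispricing gain is therefore $\Theta(\log\theta/\log\log\theta)$ as $\theta\to\infty$.*

*Proof.* In a stationary market, the excess demand $e(p)=D(p)-p$ decreases at a rate between $1$ and $1+\theta$. From a center $x$ with error $A$, post $x+U^je(x)/(1+\theta)$ for $j=0,1,\dots$, until $e$ vanishes or changes sign. This takes $O(1+\log\theta/\log U)$ intervals and brackets $\lambda^*$ in an interval of length at most $UA$. Then $\lceil\log_2(16U)\rceil$ bisections reduce the error to $A/16$.

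The movement is $O(UA)$ and the total mispricing is $O((U+\log\theta/\log U)A)$. Use this search as an epoch. In a changing market, Lemma 3 gives the same bounds with $A+S$ in place of $A$, and $A^+\le(A+S)/16+2S$. The gains follow by summation, as in Theorem 1.

For the lower bound, assume $\theta>2$ and take $\lambda_0=0$. For $2/\theta\le a\le1$, consider the stationary demand $\min\{1,\ p+\theta(a-p)\}$. Its efficient price is $a$, and it equals 1 for $p\le a/2$.

Let $(x_t)$ be the prices posted when demand is identically 1, and let $\tau_a$ be the first time that $x_t>a/2$. With the same random seed, the two markets receive the same prices through time $\tau_a$. The gains imply $\mathbb E\tau_a\le2E$ and $\mathbb Ex_{\tau_a}\le Va$. By Markov's inequality, with probability at least $1/2$, some $x_t$ with $1\le t\le8E$ lies in $(a/2,4Va]$.

These ranges are disjoint for $a=(8V)^{-j}$, $0\le j\le\log(\theta/2)/\log(8V)$. Counting the expected number visited gives the stated bound. For the last assertion, take $V=2E+1$ in the lower bound and $U=\sqrt{\log\theta}$ in the upper bound. ∎

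**Remark 1.** Theorem 4 also covers nonlinear supply after a change of variables. Suppose the supply curve is an increasing bijection of $(0,\infty)$. Represent a price by the logarithm of the supply it induces, and represent demand by its logarithm. Assumption II then says exactly that the maximal relative price-elasticity of [1] is at most $\theta$, and volatility becomes the log-scaled volatility of supply used there.

## V. Discussion

The results separate two kinds of information. The split of current consumption into inelastic and elastic parts, even with local slopes, describes behavior only at the posted price. Theorem 2 allows these reports and Theorem 1 does not use them, so their worst-case value is at most polylogarithmic.

A survey describes behavior at a price that was not posted, and so it can replace price movement. Up to logarithmic factors, surveys begin to shorten recovery once $k$ exceeds both $n/\sqrt\theta$ and $(nV)^{2/3}$. From there the recovery time falls as $n/k$. One hypothetical quantity per bus per interval makes both gains polylogarithmic. To the same precision, an entire bid curve from a surveyed bus is worth no more than that one number.

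The results also separate elasticity from congestion. With a single price, the unavoidable cost of high elasticity is at most logarithmic. With congestion it can be polynomial, because the right price at one bus may depend on a long chain of consumer responses that must be discovered in order.

Several limitations should be noted.

- The lower bound uses a contrived network and very large constants. It rules out better general guarantees, but does not predict the behavior of a particular grid.
- The mechanism assumes exact meters, truthful surveys and exact solutions of convex programs.
- Its retail prices may differ from wholesale marginal prices during a transient, and budget balance is not imposed.
- We have characterized the duration of the welfare loss and the cumulative price error. We have not characterized the cumulative welfare loss, which can be large during a sweep.

## VI. Conclusions and Future Work

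For DC networks with elastic supply at every bus and demand that depends on the current local price, we determined the worst-case trade-off among volatility, recovery time and consumer information up to logarithmic factors. The recovery time is $\min\{\sqrt\theta,(n/V^2)^{1/3},n/k\}$. The same law governs cumulative mispricing until the volatility gain reaches $n^{1/5}$, and it persists in the long run when valuations are occasionally renewed.

Three questions remain. Radial networks may admit polylogarithmic gains without surveys, since our construction relies on loops. Long-run performance may be better when the curves only drift and are never renewed. Finally, storage and shiftable loads couple demand across intervals. The lower bounds apply to any model that includes our consumers as a special case, but a matching mechanism would require new ideas.
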